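# A Completeness Result for Bayesian Identification in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that identifies concepts in the limit from random examples is judged by the number of examples it needs on each concept. A Bayesian learner can control these numbers only through its prior. We show that this is enough. Suppose that the examples are i.i.d., and that some learner converges to each concept $c$ of a countable class within $T(c)$ examples with probability $1-\delta\ge 2/3$. Then there is a prior under which the maximum a posteriori learner converges to each $c$ within $K(T(c)+\ln(1/\delta))$ examples with probability $1-\delta$. The constant $K$ is absolute, and nothing is assumed about the class, the distributions or $T$. The result fails for general stochastic texts, and it fails without the additive term. It applies to McCreath's Q-heuristic even when only an upper bound on the noise is known, and we show that this heuristic needs no sparsity assumption. Finally, under classification noise, we determine the attainable functions $T$ up to a constant factor by a single inequality.

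## 1 Introduction

A learner for an infinite class of concepts can seldom be quick on all of them. It has to favour some concepts and postpone others, so its speed is described by a function $T$ which gives the number of examples needed on each target. An arbitrary learner has many ways of arranging this. It may admit hypotheses on a schedule, change its penalties as the sample grows, or refuse to abandon an earlier conjecture. A Bayesian learner fixes one number for each hypothesis in advance, and thereafter outputs the most probable hypothesis. The same is true of two-part minimum description length. It is natural to ask how much speed this restriction costs.

The question arises from work of McCreath [15] on probabilistic identification in the limit, a model due to Laird [14] (see also Angluin [1]). McCreath studied the Q-heuristic, the Bayesian criterion of the system LIME [16]. He proved that it identifies finite classes from noisy examples, and infinite classes whose hypothesis space is *g-sparse*. He asked how many examples are needed, observing that the prior would be critical. He also asked what characterizes the sparse spaces.

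We show that:

- with i.i.d. examples, every function $T$ attained by any learner is attained by a Bayesian learner with the same confidence $1-\delta$, up to an absolute constant factor and an additive $O(\ln(1/\delta))$ (Theorem 1, the main result);
- for the expected convergence time the factor is $2+\eta$, for any $\eta>0$ (Theorem 2);
- the Q-heuristic keeps these guarantees when it overestimates the noise, and it identifies every countable class, sparse or not (Theorem 3); and
- in two standard noise models, the attainable functions $T$ are characterized by a sparsity inequality (Theorem 4).

That Bayesian learners eventually identify members of a correctly specified countable class is classical [13, 2]. Their efficiency has been studied asymptotically for discrete parameters [5] and, up to constants, for two hypotheses [18]. Hjort and Fenstad [12] proved asymptotic optimality of the last error time of maximum likelihood in smooth parametric families. Sample bounds that depend on the target go back to Benedek and Itai [3]. For adversarial positive data, the classes admitting some such bound were recently characterized in [17]. These results do not compare a single prior with an arbitrary learner on every target at finite sample sizes.

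The closest statements in spirit are the following. Gold [10] showed that no learner is uniformly faster than identification by enumeration; Theorem 1 is a probabilistic converse. Ryabko [19] showed that a Bayesian mixture matches any sequential *predictor*, up to a logarithmic term in cumulative log loss. Complete class theorems [23, 6] compare a procedure with the Bayes rules for a given loss. However, the Bayes rule for the loss "failure to converge by time $T(c)$" uses $T$ and plans ahead, so it is not the rule that outputs the most probable hypothesis. Applying such a theorem at each sample size instead gives a different prior for each size. In fact Theorem 1 is false for general stochastic texts, so its proof has to use the i.i.d. structure.

Section 2 gives the definitions and two basic lemmas. The theorems are proved in section 3. Section 4 contains an application and two classes which show the limits of Theorem 1. Section 5 discusses what remains open.

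## 2 Probabilistic Identification by a Deadline

Let $\mathcal E$ be a countable set of examples. A text $E$ is an infinite sequence of examples, and $E[n]$ is its initial segment of length $n$. An *$n$-event* is an event determined by $E[n]$. We regard it as a subset of $\mathcal E^n$, so that it may be applied to any block of $n$ examples.

Let $C$ be a countable class of concepts. Each $c\in C$ determines a probability measure $P_c$ on texts, with expectation $\mathbf E_c$. We write $P_c(\sigma)$ for the probability that the text begins with $\sigma$. The examples are *i.i.d.* if each $P_c$ is the infinite product of a distribution $p_c$ on $\mathcal E$. A learner $M$ is any map from finite sequences to $C\cup\{?\}$. We do not require it to be computable.

**Definition 1 (Convergence time).** *When the target is $c$, the convergence time $\tau_M$ is the least $n\ge1$ such that $M(E[m])=c$ for all $m\ge n$. It is infinite if there is no such $n$.*

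**Definition 2 (Deadlines).** *Let $T:C\to[1,\infty)$. A learner $M$ meets the deadlines $T$ with confidence $1-\delta$ if $P_c(\tau_M>T(c))\le\delta$ for every $c\in C$.*

A *prior* is a strictly positive probability distribution $\pi$ on $C$. It defines the following learner $M_\pi$. The maximum exists because $\pi$ is summable.

> **Input:** an indexed class $C$, a prior $\pi$, and a finite sequence $\sigma$.
>
> **Output:** the concept $h$ of least index among those maximizing $\pi(h)P_h(\sigma)$.
>
> **Algorithm 1:** The maximum a posteriori learner $M_\pi$

For a target $c$, define the posterior odds against $c$ and their truncated mean by

$$Z_n=\sum_{h\ne c}\frac{\pi(h)P_h(E[n])}{\pi(c)P_c(E[n])},\qquad U_n(c)=\mathbf E_c\min(1,Z_n).$$

The first lemma combines Ville's maximal inequality with the testing argument of Schwartz [20].

**Lemma 1.** *For every $c\in C$ and every $n$-event $W$,*

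$$P_c(\tau_{M_\pi}>n)\le U_n(c)\le P_c(\overline W)+\sum_{h\ne c}\frac{\pi(h)}{\pi(c)}P_h(W).$$

*Proof.* Under $P_c$ the sequence $Z_n$ is a nonnegative supermartingale. An error at time $m$ requires $Z_m\ge1$. Given $E[n]$, the probability that this happens for some $m\ge n$ is at most $\min(1,Z_n)$. For the second inequality, take expectations in $\min(1,Z_n)\le 1_{\overline W}+Z_n1_W$. □

The second lemma is the usual construction of a subinvariant measure for a nonnegative matrix [21].

**Lemma 2.** *Let $A:C\times C\to[0,\infty)$, $V:C\to[1,\infty)$ and $\gamma<1$ satisfy $\sum_cA(h,c)V(c)\le\gamma V(h)$ for all $h$. Then there is a prior with $\sum_h\pi(h)A(h,c)\le\pi(c)$ for all $c$.*

*Proof.* Choose a strictly positive row vector $w$ with $\sum_cw(c)V(c)<\infty$, and put $\lambda=\sum_{k\ge0}wA^k$. Then
$$\sum_c\lambda(c)V(c)\le(1-\gamma)^{-1}\sum_cw(c)V(c),$$
so $\lambda$ is summable. Also $\lambda A=\lambda-w\le\lambda$. Normalize $\lambda$. □

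With i.i.d. examples, confidence can be raised by voting. Suppose $M$ meets $T$ with confidence $1-\delta$, where $\delta\le1/3$. Run $M$ on $s$ interleaved subtexts and output the strict majority, if there is one. This learner meets the deadlines $sT$ with failure probability at most

$$(4\delta(1-\delta))^{s/2}\le\delta^{s/20}.\tag{1}$$

We also use two Chernoff bounds. A binomial variable $S$ of mean $\nu$ satisfies $\Pr(S\ge k)\le(e\nu/k)^k$ for $k\ge\nu$, and $\Pr(S\le\nu/2)\le e^{-\nu/8}$.

## 3 Probabilistic Identification with a Prior

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $C$ be any countable class with i.i.d. examples, and let $0<\delta\le1/3$. If some learner meets the deadlines $T$ with confidence $1-\delta$, then there is a prior $\pi$ such that $M_\pi$ meets the deadlines $K(T+\ln(1/\delta))$ with confidence $1-\delta$. More precisely, for each $c$ we have $U_n(c)\le\delta$ for some $n\le K(T(c)+\ln(1/\delta))$.*

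For example, let instances be drawn from a fixed distribution and labelled without noise. Then $M_\pi$ outputs the first consistent concept in order of decreasing prior. So in this case identification by enumeration, in a suitable order, matches every learner.

By Lemmas 1 and 2, it suffices to find for each $c$ an event $W_c$ which is likely under $c$, together with weights $V$ such that $\sum_{c\ne h}P_h(W_c)V(c)$ is much smaller than $V(h)$. There are two obstacles.

First, a target $h$ may be mistaken for concepts with later deadlines at infinitely many scales. The given learner bounds the probability of the union of these mistakes, whereas we need the sum of their probabilities. This is dealt with in section 3.1.

Second, $h$ may be mistaken, with probability close to one, for concepts with earlier deadlines. So $V$ must fall along mistakes of this kind without rising much along those of the first kind. We make $\ln V(h)$ count the scales at which $h$ is far from every concept already due. This is a truncated form of the chaining functionals of [22]. It is analysed in section 3.3, using the tools of section 3.2.

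The examples are i.i.d. throughout sections 3.1 to 3.3.

### 3.1 Making the errors summable

Let $n_j=n_04^j$ for $j\ge0$, where $n_0$ is a positive integer. Suppose that each concept has an integer *level* $\ell(c)\ge0$, and put $C_j=\{c:\ell(c)\le j\}$. Suppose also that $Y_j$ is a function of $E[n_j]$, and that

$$P_c\big(Y_j=c\text{ for all }j\ge\ell(c)\big)\ge1-\beta\qquad\text{for all }c\in C.\tag{2}$$

The next proof charges each error to the first scale at which it appears, an idea used in Farrell's lower bound for sequential tests [8].

**Lemma 3.** *There is an absolute constant $\beta_0>0$ such that, if (2) holds with $0<\beta\le\beta_0$, there are $n_{\ell(c)}$-events $F_c$ satisfying:*

1. *the events $F_c$ of concepts with the same level are disjoint;*
2. *$P_c(F_c)\ge1-\sqrt\beta$ for every $c$; and*
3. *$\sum_{c\ne g,\ \ell(c)\ge\ell(g)}P_g(F_c)\le\sqrt\beta$ for every $g\in C$.*

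*Proof.* Put $a_0=\lceil\log_2(1/\beta)\rceil$. For $i\ge\ell(g)$, let $B_{g,i}$ be the $n_i$-event that $i$ is the least index, from $\ell(g)$ onwards, with $Y_i\ne g$. Put $b_{g,i}=P_g(B_{g,i})$, so that $\sum_ib_{g,i}\le\beta$.

For $\ell(g)\le i\le j$, cut $E[n_j]$ into $4^{j-i}$ blocks of length $n_i$. Let $f_{g,i,j}$ be the fraction of the blocks lying in $B_{g,i}$, and let
$$t_{g,i,j}=2^{i-j}+6b_{g,i}.$$
We say that $g\in C_j$ is *refuted at level $j$* if either

- (R1) $B_{g,i}$ occurs for some $i$ with $j-a_0<i\le j$, or
- (R2) $f_{g,i,j}\ge t_{g,i,j}$ for some $i\le j-a_0$.

Let $F_c$ be the event that $c$ is the only member of $C_{\ell(c)}$ not refuted at level $\ell(c)$. Property 1 is immediate.

*The target is seldom refuted.* Let the target be $g$. The probabilities of (R1), summed over $j$, total at most $a_0\beta$. For (R2), write $a=j-i$, $b=b_{g,i}$ and $t=t_{g,i,j}$. Since $eb/t\le1/2$ and $t4^a\ge2^a$,
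$$P_g(f_{g,i,j}\ge t)\le(eb/t)^{t4^a}\le 6b\,2^{a-2^a}.$$
For small $\beta$, the sum of these bounds over $i$ and over $a\ge a_0$ is at most $\beta$. Hence
$$\sum_{j\ge\ell(g)}P_g(g\text{ is refuted at level }j)\le(a_0+1)\beta\le\sqrt\beta .$$
Together with property 1, this gives property 3.

*All its rivals are usually refuted.* Let the target be $c$ and put $j=\ell(c)$. Call a pair $(g,i)$ with $\ell(g)\le i\le j-a_0$ *heavy* if $P_c(B_{g,i})\ge2t_{g,i,j}$. A heavy pair is *missed* if $f_{g,i,j}<t_{g,i,j}$. With $a=j-i$, this has probability at most $\exp(-2^{a-2})$.

Fix $i$. For $\ell(g)<i$, the event $B_{g,i}$ implies $Y_{i-1}=g$. These events are therefore disjoint, and at most $2^a$ of them give heavy pairs. Among the $g$ with $\ell(g)=i$, at most 16 have $y_g:=P_c(Y_i=g)>1/16$. For each of the others, a miss requires $Y_i=g$ on more than half of the blocks. This has probability at most $(4y_g)^{4^a/2}\le16y_g2^{-4^a}$, and $\sum_gy_g\le1$. Thus the probability that any heavy pair is missed is at most
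$$\sum_{a\ge a_0}\Big((2^a+16)\exp(-2^{a-2})+16\cdot2^{-4^a}\Big),$$
which is at most $\beta$ when $\beta$ is small.

Now suppose that $\ell(g)\le j-a_0$ and that $g$ belongs to no heavy pair. Then
$$P_c\Big(\bigcup_{i\le j-a_0}B_{g,i}\Big)\le4\cdot2^{-a_0}+12\beta\le16\beta .$$
In particular $P_c(Y_{j-a_0}=g)>1/2$, so there is at most one such $g$.

With probability at least $1-18\beta$, therefore, no heavy pair is missed, this last union does not occur, and $Y_j=c$. In that case $c$ is not refuted. Every $g$ in a heavy pair is refuted by (R2), and every other $g\in C_j\setminus\{c\}$ is refuted by (R1). This gives property 2. □

### 3.2 Nearby distributions

We use the Hellinger distance, defined by
$$d(g,h)^2=\sum_{z\in\mathcal E}\big(\sqrt{p_g(z)}-\sqrt{p_h(z)}\big)^2 .$$
The following result is due to Le Cam and Birgé; see [9, Appendix D].

**Lemma 4.** *For any $c,g$ and $N$ there is an $N$-event $A_{c,g}$ such that $P_c(\overline{A_{c,g}})\le e^{-Nd(c,g)^2/8}$, and $P_h(A_{c,g})\le e^{-Nd(c,g)^2/8}$ for every $h$ with $d(h,g)<d(c,g)/2$.*

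An arbitrary learner has no such stability, since one unusual example may change its output. We supply stability by subsampling, a device used against contaminated data in, for example, [4]. For an $n$-event $G$ and a block of $2n$ examples, let $\operatorname{sub}(G)$ be the fraction of the ordered selections of $n$ distinct positions whose examples lie in $G$. Note that $\mathbf E_h\operatorname{sub}(G)=P_h(G)$.

**Lemma 5.** *Let $n\ge L\ge2$, let $G$ be an $n$-event, and put $u=d(h,g)\sqrt{n/L}$. Then*
$$P_h\big(\operatorname{sub}(G)\ge1-e^{-L}\big)\le(7u)^L+e^{2L}\sqrt{P_g(G)}.$$

*Proof.* We may assume $u\le1/7$. Write $d=d(h,g)$, and call $z$ an *outlier* if $p_h(z)>4p_g(z)$. An outlier satisfies $p_h\le4(\sqrt{p_h}-\sqrt{p_g})^2$. So the expected number of outliers in the block is at most $8nd^2=8Lu^2$. The probability of at least $L/2$ outliers is at most $(16eu^2)^{L/2}\le(7u)^L$.

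If there are $k<L/2$ outliers, a random selection avoids them with probability
$$\prod_{t=0}^{k-1}\frac{n-t}{2n-t}\ge3^{-L/2}\ge2e^{-L}.$$
Let $G'$ consist of the sequences in $G$ with no outlier. In this case $\operatorname{sub}(G)\ge1-e^{-L}$ implies $\operatorname{sub}(G')\ge e^{-L}$. By Markov's inequality, the latter has probability at most $e^LP_h(G')$.

At a point which is not an outlier, with $0/0=0$, we have
$$p_h^2/p_g\le2p_h-p_g+9(\sqrt{p_h}-\sqrt{p_g})^2.$$
The right side is nonnegative at the outliers, and its sum over all points is $1+9d^2$. The Cauchy–Schwarz inequality now gives $P_h(G')^2\le P_g(G)(1+9d^2)^n\le P_g(G)e^L$, and the lemma follows. □

### 3.3 An arbitrary countable class

*Proof of Theorem 1.* Let $L$ be the least integer with $L\ge4$, $L\ge\ln(2/\delta)$ and $e^{-60L}\le\beta_0$. Then $L=O(\ln(1/\delta))$. Put
$$\beta=e^{-60L},\qquad \rho=2^{-40},\qquad n_j=L4^j .$$
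Note that $7\rho<e^{-25}$.

By (1), there is an absolute constant $s$ and a learner which meets the deadlines $sT$ with confidence $1-\beta$. Let $Y_j$ be its output on $E[n_j]$. Let $\ell(c)$ be the least $j\ge0$ with $n_j\ge sT(c)$. Then (2) holds, and
$$n_{\ell(c)}\le4sT(c)+L.\tag{3}$$
Take the events $F_c$ of Lemma 3.

Distinct concepts $g,g'\in C_i$ satisfy
$$d(g,g')>2^{-i}.\tag{4}$$
Indeed, the event $Y_i=g$ has probability at least $1-\beta$ under $g$ and at most $\beta$ under $g'$. Applying Cauchy–Schwarz on this event and on its complement gives
$$\big(1-d(g,g')^2/2\big)^{n_i}=\sum_{|\sigma|=n_i}\sqrt{P_g(\sigma)P_{g'}(\sigma)}\le2\sqrt\beta .$$
If (4) failed, the left side would be at least $e^{-n_id(g,g')^2}\ge e^{-L}>2\sqrt\beta$.

**The events.** Fix a level $j$ and put $J=j+20$. From the start of the text take the following disjoint blocks, the same for all concepts of level $j$:

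- two *main* blocks of length $2n_j$;
- for each $0\le i\le J$, a group of $J-i+1$ blocks of length $2n_i$; and
- one *test* block of length $N=44\rho^{-2}n_J$.

Their total length is at most $K_0n_j$, for an absolute constant $K_0$.

Say that $g\in C_i$ is *listed at level $i$* if $\operatorname{sub}(Y_i=g)>e^{-L}$ on some block of the $i$th group. At most $(J-i+1)e^L$ concepts are listed at level $i$. For $c$ of level $j$, define two events.

- $W'_c$: on both main blocks, $\operatorname{sub}(F_c)\ge1-e^{-L}$.
- $W''_c$: the test block lies in $A_{c,g}$ whenever $g$ is listed at a level $i\le J$ with $d(c,g)\ge2\rho2^{-i}$.

Put $W_c=W'_c\cap W''_c$. The two parts are independent. The events $W'_c$ of one level are disjoint, because the $F_c$ are disjoint and $1-e^{-L}>1/2$.

For a test made at level $i$, the error bound of Lemma 4 is at most
$$\exp(-22L4^{J-i})\le e^{-22L(J-i+1)}.\tag{5}$$
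The test block is independent of the lists. Markov's inequality for the main blocks and a union bound for the tests give
$$P_c(\overline{W_c})\le2e^L\sqrt\beta+\sum_{a\ge1}ae^Le^{-22La}\le e^{-L}.\tag{6}$$

**The weights.** With $d(c,\emptyset)=\infty$, define
$$\phi_i(c)=\min\{1,\ 2^id(c,C_i)/\rho\},\qquad V(c)=\exp\Big(L\sum_{i\ge0}\phi_i(c)\Big).$$
The sum is finite, since $\phi_i(c)=0$ for $i\ge\ell(c)$. We shall prove that
$$\sum_{c\ne h}P_h(W_c)V(c)\le e^{-3L}V(h)\qquad\text{for all }h\in C.\tag{7}$$

Fix $h$, and put $R_j=\sum_{i\ge j}\phi_i(h)$. Call a level $i$ *far* if $\phi_i(h)=1$, and *near* otherwise. At a near level there is a concept $g_i\in C_i$ with $d(h,g_i)<\rho2^{-i}$. It is unique by (4).

The levels at which $g_i$ equals a given concept $g$, if there are any, form an interval starting at $\ell(g)$. We call this interval the *run* of $g$. The highest run is that of $h$ itself and is infinite. There are finitely many other runs, all finite. If $i<i'$ lie in different runs, then (4) gives
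$$2^{-i'}<d(g_i,g_{i'})<2\rho2^{-i}.$$
Hence consecutive runs are separated by at least 20 far levels.

**A single term of (7).** Let $c\ne h$ have level $j$, and put $J=j+20$. Say that a near level $i\le J$ *exposes* $c$ if $d(c,g_i)\ge2\rho2^{-i}$. Let $m(c)$ be the number of levels which expose $c$.

Suppose that $i$ exposes $c$. Apply Lemma 5 to the event $Y_i\ne g_i$, with $u<\rho$. Under $P_h$, the probability that $g_i$ is not listed at level $i$ is at most
$$\big((7\rho)^L+e^{2L}\sqrt\beta\big)^{J-i+1}\le e^{-22L(J-i+1)}.$$
If $g_i$ is listed, then $W''_c$ requires the test block to lie in $A_{c,g_i}$. Since $d(h,g_i)<d(c,g_i)/2$, the bound (5) applies to this event. Hence $P_h(W''_c)\le e^{-21L(J-i+1)}$. The lowest exposing level has $J-i+1\ge m(c)$, so
$$P_h(W''_c)\le e^{-21Lm(c)}.$$
This bound also holds, trivially, when $m(c)=0$.

Next, we have
$$\frac1L\ln\frac{V(c)}{V(h)}=\sum_{i<j}\big(\phi_i(c)-\phi_i(h)\big)-R_j .$$
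A far level contributes at most 0 to the sum, and an exposing level contributes at most 1. At any remaining level, $d(c,h)<3\rho2^{-i}$, and the contribution is at most $2^id(c,h)/\rho<3$. These last bounds are distinct terms of a geometric progression with ratio 2, so they total less than 6. The sum is therefore at most $m(c)+6$, and
$$P_h(W_c)\frac{V(c)}{V(h)}\le P_h(W'_c)\exp\big(L(6-R_j-20m(c))\big).\tag{8}$$

We now sum (8) over $c\ne h$ in two parts, always writing $j=\ell(c)$.

**Part one: $j$ is near and $c\ne g_j$.** Let $j$ lie in the run of $g$. Let $G_j$ be the union of the $F_c$ with $\ell(c)=j$ and $c\ne g$, and put $u_j=2^jd(h,g)<\rho$. The corresponding events $W'_c$ are disjoint. Each implies $\operatorname{sub}(G_j)\ge1-e^{-L}$ on both main blocks. By Lemma 5, their probabilities total at most
$$\Big((7u_j)^L+e^{2L}\sqrt{P_g(G_j)}\Big)^2\le2(7u_j)^{2L}+2e^{4L}P_g(G_j).$$
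Along the run, the numbers $u_j$ either double at each step or are all zero. By property 3 of Lemma 3, the total over the run is at most
$$4(7\rho)^{2L}+2e^{4L}\sqrt\beta\le e^{-20L}.$$
A run with $t$ runs above it has $R_j\ge t$ throughout. So this part contributes at most
$$e^{6L}e^{-20L}\sum_{t\ge0}e^{-Lt}\le2e^{-14L}.$$

**Part two: $j$ is far, or $c=g_j$.** We claim that $R_j+20m(c)\ge20$.

If $c=g_j$, then the run of $c$ is finite, because $c\ne h$. It is followed by 20 far levels, so $R_j\ge20$. The same conclusion holds if all of $j,\dots,J$ are far. In the remaining case, $j$ is far and some $i$ with $j<i\le J$ is near. Then $g_i\ne c$, since otherwise $j$ would be near. By (4), the level $i$ exposes $c$, so $m(c)\ge1$. This proves the claim.

By the claim, the exponential in (8) is at most $e^{-4L}e^{-LR_j/2}$. At each level the probabilities $P_h(W'_c)$ total at most 1. The levels involved are of two kinds: far levels, and first levels of finite runs. The $t$th highest level of either kind has $R_j\ge t$. So this part contributes at most
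$$2e^{-4L}\sum_{t\ge1}e^{-Lt/2}\le e^{-4L}.$$
The two parts together prove (7).

**The prior.** Apply Lemma 2 with $A(h,c)=e^LP_h(W_c)$ for $h\ne c$, with $A(c,c)=0$, and with $\gamma=e^{-2L}$. We obtain a prior such that
$$\sum_{h\ne c}\pi(h)P_h(W_c)\le e^{-L}\pi(c)\qquad\text{for all }c .$$
Each $W_c$ is an $n$-event for some $n\le K_0n_{\ell(c)}$. For this $n$, Lemma 1 and (6) give $U_n(c)\le2e^{-L}\le\delta$. The theorem follows from (3). □

### 3.4 The expected convergence time

The corresponding statement for expectations is much easier, because an error at time $n$ then has the same cost on every target. It holds for arbitrary measures $P_c$. For a learner $M$, put
$$R_M(c)=1+\sum_{n\ge1}P_c\big(M(E[n])\ne c\big).$$
This is one more than the expected number of errors, and it is at most $\mathbf E_c\tau_M$.

**Theorem 2.** *Suppose that $R_M(c)<\infty$ for all $c\in C$, and let $\eta>0$. There is a prior such that, for all $c$,*
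$$\mathbf E_c\tau_{M_\pi}\le1+\sum_{n\ge1}U_n(c)\le(2+\eta)R_M(c).$$
*The constant 2 cannot be lowered, even if $R_M(c)$ is replaced by $\mathbf E_c\tau_M$.*

*Proof.* For $h\ne c$, let $N(h,c)=\sum_{n\ge1}P_h(M(E[n])=c)$, and let $N(c,c)=0$. Apply Lemma 2 with $\gamma=1/(1+\eta)$, $V=R_M$ and $A(h,c)=\gamma N(h,c)/R_M(c)$. The resulting prior satisfies
$$\sum_h\pi(h)N(h,c)\le(1+\eta)\pi(c)R_M(c).$$
Now use Lemma 1 with $W=\{M(E[n])=c\}$, and sum over $n$.

For the last claim, take two concepts. Let each example reveal the target with probability $r$, and otherwise be a fair coin toss. Until the target is revealed, $M_\pi$ always outputs the same concept. Its expected convergence time on the other concept is $1/r$. A learner that follows the first toss until the target is revealed has expected convergence time at most $1+1/(2r)$ on both. Let $r\to0$. □

### 3.5 The Q-heuristic

We recall the model of [15]. Let $D$ be a distribution on a countable instance space $X$, from which we discard the instances of probability zero. Concepts are subsets of $X$. Write $\theta(c)=D(c)$ and $\operatorname{error}(c,h)=D(c\,\Delta\,h)$.

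An oracle, which is a sequence of signs, decides whether each example is positive or negative. Given the signs, the instances are independent. A positive instance is drawn from $D$ with probability $\mu_p$, and otherwise from $D$ conditioned on $c$. A negative instance is drawn in the same way, using $\mu_n$ and $X\setminus c$. We consider only targets for which the conditional distributions in use are defined. A random oracle is treated by conditioning on it.

The learner knows a bound $\epsilon<1$ with $\mu_p,\mu_n\le\epsilon$. With $0/0=0$, put
$$q_h(x,\mathrm{Pos})=\epsilon+(1-\epsilon)\frac{1_h(x)}{\theta(h)},\qquad q_h(x,\mathrm{Neg})=\epsilon+(1-\epsilon)\frac{1-1_h(x)}{1-\theta(h)}.$$
On examples $z_1,\dots,z_n$, the *Q-learner* outputs the hypothesis of least index which maximizes $\lg\pi(h)+\sum_t\lg q_h(z_t)$.

When $\mu_p=\mu_n=\epsilon$, this learner is $M_\pi$. At lower noise its likelihood is wrong, and a wrong likelihood can in general make a Bayesian learner inconsistent on a countable class [11]. Here it does no harm.

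**Theorem 3.** *(a) For every countable hypothesis space, every prior, every oracle and all $\mu_p,\mu_n\le\epsilon<1$, the Q-learner identifies in the limit, with probability one, every target represented in the space.*

*(b) Suppose that the law of the oracle does not depend on the target. Let $\pi$ be a prior given by Theorem 1 or Theorem 2 for the noise levels $\mu_p=\mu_n=\epsilon$. Then the Q-learner with this prior satisfies the same bound on its convergence time for all $\mu_p,\mu_n\le\epsilon$.*

In (b), Theorem 1 applies to oracles with i.i.d. signs, including positive-only data. Theorem 2 applies to all oracles.

*Proof.* Among hypotheses with the same extension, only the first of greatest prior can be output, almost surely. So we may identify hypotheses with concepts. Fix the target $c$ and the oracle, and put $r_h=q_h/q_c$.

Consider one positive example $z=(x,\mathrm{Pos})$; the negative case is symmetric. Let $w_h\ge0$ be weights with finite sum $w$, and put $S(z)=\sum_hw_hr_h(z)$. If $x\notin c$, which can occur only when $\epsilon>0$, then $q_c(z)=\epsilon\le q_h(z)$ for every $h$. Thus $S(z)\ge w$. On the other hand,
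$$\mathbf E[q_h(z)\mid x\in c]=\epsilon+(1-\epsilon)\frac{\theta(h\cap c)}{\theta(h)\theta(c)}\le\epsilon+\frac{1-\epsilon}{\theta(c)},$$
and so $\mathbf E[S\mid x\in c]\le w$. For any concave nondecreasing $\psi$, Jensen's inequality gives
$$\mathbf E[\psi(S)\mid x\in c]\le\psi(w)\le\mathbf E[\psi(S)\mid x\notin c].$$
The two conditional laws do not depend on $\mu_p$, and $x\notin c$ has probability $\mu_p(1-\theta(c))$. Hence $\mathbf E\psi(S)$ is nondecreasing in $\mu_p$.

At $\mu_p=\epsilon$ we have $\mathbf ES\le\sum_hw_h\sum_xD(x)q_h(x,\mathrm{Pos})\le w$. Taking $\psi$ to be the identity, we get $\mathbf ES\le w$ at all lower noise levels. (This is the central condition of [7].) It follows that
$$\widetilde Z_n=\sum_{h\ne c}\frac{\pi(h)}{\pi(c)}\prod_{t\le n}r_h(z_t)$$
is a supermartingale. As in Lemma 1, the probability that the Q-learner errs at or after time $n$ is at most $\mathbf E\min(1,\widetilde Z_n)$.

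For (b), raise the noise level to $\epsilon$ for one example at a time. Condition on the other examples and take $\psi=\min(1,\cdot)$. No step decreases $\mathbf E\min(1,\widetilde Z_n)$, and its final value is $U_n(c)$. This is the quantity bounded in Theorems 1 and 2.

For (a), let $h\ne c$. Since $\mathbf Er_h\le1$, we have $\mathbf E\sqrt{r_h}<1$ unless $r_h=1$ almost surely. For a positive example, the latter would force $c\subseteq h$ and $\theta(h)=\theta(c)$, and hence $h=c$. The negative case is the same. So there is $\lambda_h<1$ which bounds $\mathbf E\sqrt{r_h}$ for each sign in use. With $w_h=\pi(h)/\pi(c)$,
$$\mathbf E\min(1,\widetilde Z_n)\le\sum_{h\ne c}\min\big(w_h,\sqrt{w_h}\,\lambda_h^n\big).$$
This tends to zero by dominated convergence. □

### 3.6 The attainable deadlines

Sparsity is thus not needed for identification. In a suitable form, it determines the speed of identification.

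**Definition 3 (Sparse with respect to deadlines).** *A class $C$ is $(T,\delta)$-sparse if, for every $c\in C$,*
$$\sum_{h\ne c}\exp\big(-\operatorname{error}(c,h)\max\{T(c),T(h)\}\big)\le\delta .$$

McCreath's condition bounds each nonzero $\operatorname{error}(c,h_j)$ below by a constant multiple of $j^{-\alpha}$, where $\alpha<1$. For distinct hypotheses, it makes each of these sums finite when $T(h_j)=j$.

Call an i.i.d. model *regular* if the distributions $p_c$ have a common support, and there are $a,b>0$ such that, for all $c$ and $h$,
$$\sum_z\sqrt{p_c(z)p_h(z)}\le e^{-a\operatorname{error}(c,h)},\qquad\sum_z\frac{p_h(z)^2}{p_c(z)}\le e^{b\operatorname{error}(c,h)}.$$
The following two models are regular.

**Classification noise:** In Laird's model, instances are drawn from $D$ and their labels are flipped with probability $\xi\in(0,1/2)$. For every class and every $D$, we may take $a=1-2\sqrt{\xi(1-\xi)}$ and $b=(1-2\xi)^2/(\xi(1-\xi))$.

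**Noisy positive examples:** In the model of section 3.5, let all examples be positive, with noise $\epsilon\in(0,1)$, and let $\theta(c)\ge\theta_0>0$ on $C$. Then $\epsilon\le q_c\le1/\theta_0$, and
$$\sum_xD(x)(q_c-q_h)^2=\frac{(1-\epsilon)^2\operatorname{error}(c,h)}{\theta(c)\theta(h)}.$$
We may take $a=\theta_0(1-\epsilon)^2/8$ and $b=(1-\epsilon)^2/(\epsilon\theta_0^2)$.

**Theorem 4.** *For a regular model there is a constant $K'$, depending only on $a$ and $b$, such that the following hold for all $T$ and all $0<\delta\le1/3$.*

*(a) If some learner meets $T$ with confidence $1-\delta$, then $C$ is $(K'T,\delta)$-sparse.*

*(b) If $C$ is $(T,\delta)$-sparse, then some learner meets $K'T$, and some $M_\pi$ meets $K'(T+\ln(1/\delta))$, with confidence $1-\delta$.*

*Proof.* (a) Put $\beta=\min(\beta_0,\delta^2/64)$. By (1), some learner meets $sT$ with confidence $1-\beta$, where $s$ is an absolute constant. Take $n_j=4^j$, define $Y_j$ and $\ell$ as in section 3.3, and apply Lemma 3.

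Fix $c$. For $h\ne c$, let $G_h=F_h$ if $\ell(h)\ge\ell(c)$, and let $G_h=\{Y_{\ell(c)}=h\}$ otherwise. Then $P_h(G_h)\ge1/2$, and
$$\sum_{h\ne c}P_c(G_h)\le\sqrt\beta+\beta\le\delta/4 .$$
The event $G_h$ depends on at most $4s\max\{T(c),T(h)\}$ examples. By Cauchy–Schwarz,
$$\tfrac14\le P_h(G_h)^2\le P_c(G_h)\exp\big(4sb\operatorname{error}(c,h)\max\{T(c),T(h)\}\big).$$
Rearranging and summing over $h$ proves (a).

(b) Admit each concept $h$ from time $\lceil T(h)/a\rceil$ onwards. Output the admitted concept whose likelihood exceeds that of every other admitted concept, if there is one.

Suppose that this learner errs after the target $c$ has been admitted. Then some $h\ne c$ has $P_h(E[n])\ge P_c(E[n])$ at a time $n\ge\max\{T(c),T(h)\}/a$. The square root of this likelihood ratio is a supermartingale, with mean at most $e^{-an\operatorname{error}(c,h)}$ at time $n$. By the maximal inequality and a union bound, the failure probability is at most the sum in Definition 3. Theorem 1 then supplies the prior. □

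## 4 Example Concept Classes

We begin with a class that McCreath showed to be identifiable. Theorem 4 gives its convergence time.

**Proposition 1.** *Let $X=\{1,2,\dots\}$ and $D(x)=2^{-x}$, with classification noise $\xi\in(0,1/2)$. Let $C$ consist of $X$ and all its finite subsets. Some $M_\pi$ meets, with confidence $2/3$, deadlines of order $2^k\ln(k+2)$ for the finite sets with largest element $k$, together with finite deadlines for $\emptyset$ and $X$. No learner can replace this order by $o(2^k\ln k)$.*

*Proof.* Let $T(h)=\Lambda2^k\ln(k+2)$ when $\max h=k$, taking $\max\emptyset=0$, and let $T(X)=1$. Fix $c$, and consider the concepts $h$ which first differ from $c$ at $i$. Each has $\operatorname{error}(c,h)\ge2^{-i}$. Also, one of $c$ and $h$ is finite with maximum at least $i-1$.

At most two of these concepts are equal to $X$ or contained in $\{1,\dots,i\}$. Each contributes at most $(i+1)^{-\Lambda/2}$ to the sum in Definition 3. For $t\ge1$, at most $2^t$ of them have maximum $i+t$, and each contributes at most $(i+1)^{-\Lambda2^t}$. The total over $i$ and $t$ is below $1/3$ for a large constant $\Lambda$. Now apply Theorem 4(b).

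For the lower bound, apply Theorem 4(a) with $c=\emptyset$. If $T(\{k\})=o(2^k\ln k)$, the terms with $h=\{k\}$ already have an infinite sum. □

The next two classes show that neither the i.i.d. assumption nor the additive term can be removed from Theorem 1. In each, the deadlines impose a cycle of inequalities which no prior can satisfy.

**Proposition 2.** *For every positive integer $K$ there are four measures on texts, and deadlines $T$ met by some learner with confidence $3/4$, such that no $M_\pi$ meets $K(T+\ln4)$ with confidence $3/4$.*

*Proof.* Put $T_j=(3K)^j$ and $T(c_j)=T_j$. Under $c_j$, for $1\le j\le4$, the first example is uniform on $\{1,\dots,2^{4-j}\}$. A mark appears at times $T_1,\dots,T_j$, and all other examples are blank. There is one exception: with probability $1/4$, the concept $c_1$ instead produces the text of $c_4$, with a special symbol at time $T_5$.

The learner which outputs $c_j$ after $j$ marks, and $c_1$ after the special symbol, meets these deadlines.

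Suppose that $M_\pi$ meets $K(T+\ln4)$, and hence $2KT$. For $j\le3$, consider the sequences of length $2KT_j<T_{j+1}$ which are at least twice as probable under $c_{j+1}$ as under $c_j$. Their probability under $c_j$ is $9/32$ for $j=1$, and $1/2$ for $j=2,3$. So $M_\pi$ must output $c_j$ on one of them of positive probability. This forces $\pi(c_j)\ge2\pi(c_{j+1})$, and hence $\pi(c_1)\ge8\pi(c_4)$. But success on $c_4$ at time $2KT_4$ requires $\pi(c_4)\ge\pi(c_1)/4$. □

**Proposition 3.** *For every positive integer $K$ there are a finite class with i.i.d. examples, a number $\delta\in(0,1/3]$, and deadlines $T$ met by some learner with confidence $1-\delta$, such that no $M_\pi$ meets $KT$ with confidence $1-\delta$.*

*Proof.* Put $J=4K+2$, and give $c_j$ the deadline $T_j=(4K)^j$ for $1\le j\le J$. The examples are $x_1,\dots,x_J$ and $y$.

For $j<J$, the concept $c_j$ produces $x_{j+1}$ with probability $\delta^{2/T_{j+1}}$. The concept $c_1$ also produces $y$ with probability $\delta^{2/T_J}$. In each case the remaining probability goes to $x_j$, and we take $\delta$ so small that this is at least $1/2$. The concept $c_J$ produces $x_J$ and $y$ with probability $1/2$ each.

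Any sample containing two different symbols determines the target, and so does $x_1^n$. On $x_j^n$ with $j>1$, let the learner output $c_j$ if $n\ge T_j$, and $c_{j-1}$ otherwise. On $y^n$, let it output $c_J$ if $n\ge T_J$, and $c_1$ otherwise. This learner meets $T$ with failure probability at most $2\delta^2\le\delta$.

Suppose that $M_\pi$ meets $KT$, and let $\delta<2^{-KT_J}$. For $j<J$, the sequence $x_{j+1}^{KT_j}$ has probability $\sqrt\delta>\delta$ under $c_j$. The sequence $y^{KT_J}$ has probability greater than $\delta$ under $c_J$. The learner must output these respective concepts on them, so
$$\pi(c_j)\sqrt\delta\ge2^{-KT_j}\pi(c_{j+1})\quad(j<J),\qquad\pi(c_J)\ge\delta^{2K}\pi(c_1).$$
Multiplying these inequalities gives $\sqrt\delta\ge\prod_{j<J}2^{-KT_j}$, which is false for small $\delta$. □

## 5 Discussion

For i.i.d. examples, designing a learner for a countable class reduces to choosing a prior, at the cost stated in Theorem 1. In regular models, Theorem 4 describes all the trade-offs between concepts that this choice allows. For the Q-heuristic, a prior chosen for the highest noise level serves at every lower level.

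Several questions remain. We have made no attempt to optimize $K$, and the value obtained is very large. Proposition 3 shows that some additive term is needed, but it does not show that $\ln(1/\delta)$ is the smallest possible. The results also concern the number of examples only. The prior in Theorem 1 depends on the given learner, on $T$ and on $\delta$, and is defined by an infinite series. We do not know whether it can always be made computable when the learner, the distributions and the deadlines are computable.
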